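\documentclass[letterpaper,10pt,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}
\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}
\def\Tr{\mathrm{Tr}\,}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\re{\mathrm{e}}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\bE{\mathbf{E}}
\def\bG{\mathbf{G}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\cS{\mathcal{S}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\fK{\mathfrak{K}}
\def\sA{\mathsf{A}}
\def\sB{\mathsf{B}}
\def\sC{\mathsf{C}}
\def\sE{\mathsf{E}}
\def\sF{\mathsf{F}}
\def\sS{\mathsf{S}}
\def\sU{\mathsf{U}}
\def\sW{\mathsf{W}}
\def\eps{\epsilon}
\def\bra{\langle}
\def\ket{\rangle}

\title{\LARGE\bf Second Weyl variations and saddle points of the mean square coherent quantum filtering problem at high transmission loss}
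\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear coherent quantum observer which is stationary among linear observers for the mean square filtering cost is known to remain stationary under Weyl variations of its energy operators. We ask whether the best linear observer is a local minimum with respect to these variations. We answer this for generic stable linear plants and observer orders below twice the plant order, when the link to the observer is sufficiently lossy. All the observer variables enter the estimate, and the coupling to auxiliary noise is either absent or optimized. Under these conditions, every optimal linear observer is a strict saddle: its second variation takes both signs on finite sums of Weyl variations. From twice the plant order on, linear observers are globally optimal to first order in the transmitted amplitude. We compute the linear and the unrestricted optimal costs to this order. For a plant of order $n$ and an observer of order $\nu\le 2n$, the largest ratio of the two error reductions is $\sqrt{n/\nu}$ up to absolute constants, and it equals $2$ when $n=\nu=2$.
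\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

In coherent quantum filtering (CQF) \cite{MJ,VP13}, the output field of a quantum plant drives a second quantum system, whose variables have to approximate those of the plant in mean square. For a classical linear Gaussian plant, the Kalman filter has the order of the plant and is optimal among all filters. It is natural to expect a similar role for linear observers when the plant is an open quantum harmonic oscillator (OQHO).

Vladimirov \cite{V} obtained first-order evidence for this. He perturbed the Hamiltonian and the coupling operators of a linear observer along Weyl operators, and proved that stationarity among linear observers implies stationarity under all these nonlinear perturbations. This property, called local sufficiency in \cite{V}, leaves the type of the stationary point undetermined. The subsequent study of invariant states under Weyl perturbations \cite{VPJ} is also of first order, while the second-order conditions for coherent control in \cite{VP10,VP20} concern linear controllers only.

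The present paper studies the second Weyl variation. We suppose that the plant output reaches the observer with a small amplitude transmissivity $\delta$, and that the matrix which forms the estimate from the observer variables has full column rank. Thus the observer has no unread modes to use as free memory. Its coupling to auxiliary noise is either absent or optimized together with the other linear parameters. The outcome depends on the McMillan degree of an explicit correlation kernel $k$ of the plant. If this degree exceeds the number of observer modes, then, for all small $\delta$, the linear problem has global minimizers and all of them are strict saddles (Theorem~\ref{th:main}). Otherwise, linear observers are within $O(\delta^2)$ of the optimum over all observers. For generic plants, the first case covers every observer order below twice the plant order. It already occurs for a degenerate parametric amplifier with a one-mode observer. Theorems~\ref{th:all}--\ref{th:ratio} determine, to first order in $\delta$, how much is lost by linearity.

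The mechanism is that a weakly driven observer stays near its vacuum. Its higher number states are then almost empty, and can act as additional poles of the filter at a cost of order $\delta^2$, with a benefit of order $\delta$.

Several ingredients have precedents. The linear response of multilevel systems to one photon is treated in \cite{PZJ}, and the absorption of matched pulses by passive networks in \cite{YJ}. In classical LQG control, Zheng et al.\ \cite{ZSFL} and Zheng and Tang \cite{ZT} obtain negative curvature by coupling a redundant or appended controller state and evaluating a rational function at its pole. The algebraic step in our main proof follows the same idea, with number states of the existing modes in place of the appended state. Our compactness argument is modelled on the existence theory of $H^2$ rational approximants \cite{B}. Theorem~\ref{th:ratio} uses a Hankel operator estimate of the type in \cite[Chapter 6]{P} and a greedy choice of poles as in \cite{QW}.

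Section~\ref{sec:not} fixes notation, and Sections~\ref{sec:sys} and~\ref{sec:CQF} describe the systems and the problem. Section~\ref{sec:var} justifies the Taylor expansion of the cost. Sections~\ref{sec:dark} and~\ref{sec:lin} find the unrestricted and the linear optima, which are compared in Section~\ref{sec:ratio}. The saddle point theorem is proved in Section~\ref{sec:Weyl}, and Section~\ref{sec:conc} discusses its scope.

\section{PRINCIPAL NOTATION}\label{sec:not}

As in \cite{V}, we write $(\cdot)^{\#}$ for the entrywise operator adjoint, $(\cdot)^\dagger$ for its transpose, and $(\cdot)^*$ for the conjugate transpose of a complex matrix. The Frobenius norm is $|\cdot|$. Inner products are antilinear in the first argument. The letter $C$ denotes varying positive constants.

For matrix-valued functions in $L^2(\mR_+)$, with unmarked integrals taken over $\mR_+$, let
\[
\bra f,h\ket:=\int\Tr(f^*h),\qquad \|f\|:=\sqrt{\bra f,f\ket},\qquad \|f\|_*:=\Tr\Big(\int ff^*\Big)^{1/2}.
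\]
The Laplace transform of $f$ is $\hat f$. A subspace $\cS$ of row-valued functions is called \emph{invariant} if it is finite-dimensional and closed under the left shifts $f\mapsto f(\cdot+\tau)$, $\tau\ge0$. The rowwise orthogonal projection of $f$ onto $\cS$ is $f_\cS$. The McMillan degree $\deg f$ is the dimension of the complex span of all left shifts of the rows of $f$.

\section{PLANTS AND OBSERVERS BEING CONSIDERED}\label{sec:sys}

We use the model of \cite{V}, with input fields in the vacuum state. Each conjugate pair $(L_1,L_2)$ of self-adjoint coupling operators is combined into one operator $L_2-iL_1$.

The plant is an OQHO with $n$ variables $X$, where $[X,X^\rT]=2i\Theta$ and $\det\Theta\ne0$. It has Hamiltonian $\frac12X^\rT RX$ and coupling vector $\Lambda_0X$. With $\Upsilon:=\Lambda_0^*\Lambda_0$, its drift matrix $A$ and invariant covariance $\bE(XX^\rT)=P+i\Theta$ satisfy
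\begin{equation}\label{plant}
A=2\Theta(R+\Im\Upsilon),\qquad A(P+i\Theta)+(P+i\Theta)A^\rT+4\Theta\Upsilon\Theta^\rT=0.
\end{equation}
We assume that $A$ is Hurwitz and that the plant starts in its invariant Gaussian state.

Let $\ell=\Lambda X$ consist of those $r\ge1$ entries of $\Lambda_0X$ whose channels are sent to the observer. A link with amplitude transmissivity $\delta$ splits $\ell$ into a transmitted part $\delta\ell$ and a discarded part $\sqrt{1-\delta^2}\,\ell$. This is again a plant of the form considered in \cite{V}, and its generator $\mathcal G$ does not depend on $\delta$. The annihilation process $Y$ of the transmitted field satisfies
\begin{equation}\label{Y}
\rd Y=\delta\ell\,\rd t+\rd Y_{\rm in},
\end{equation}
where $Y_{\rm in}$ annihilates the vacuum.

The observer has $\nu=2d$ variables $\xi$ with a nonsingular commutation matrix. They are the quadratures of annihilation operators $a=(a_j)_{j\le d}$ on the $d$-mode Fock space. We write $e_0$ for its vacuum, $N:=a^\dagger a$ and $\Pi_+:=I-|e_0\ket\bra e_0|$. A \emph{finite matrix} is an operator with finitely many nonzero entries in the number basis. The initial state of the observer is independent of the plant and has finite moments of all orders.

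The observer has Hamiltonian $\Gamma$. It is coupled to $Y$ by $c_1,\dots,c_r$, and to a fixed number $\mu\ge0$ of auxiliary vacuum channels by $c_{r+1},\dots,c_{r+\mu}$. These two groups correspond to $\Phi$ and $\Psi$ in \cite{V}. By the series product \cite{GJ}, the generator of the cascade is
\begin{equation}\label{gen}
\bG(\sigma)=\mathcal G(\sigma)+\cL(\sigma)+\delta\sum_{l\le r}\big(\ell_l^\dagger[\sigma,c_l]+[c_l^\dagger,\sigma]\ell_l\big),
\end{equation}
where
\begin{equation}\label{cL}
\cL(\sigma):=\sA^\dagger\sigma+\sigma\sA+\sum_{l\le r+\mu}c_l^\dagger\sigma c_l,\qquad \sA:=-i\Gamma-\tfrac12c^\dagger c .
\end{equation}

A \emph{linear} observer has parameter $\theta=(R_1,R_2,b,b')$, with $R_1=R_1^*$ and $R_2=R_2^\rT$, and
\[
\Gamma=a^\dagger R_1a+a^\dagger R_2a^{\#}+a^\rT\overline{R_2}a,\qquad c=-b^*a+b'^\rT a^{\#}.
\]
If $\cY$ consists of $Y$ and the auxiliary annihilation processes, then
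\begin{gather}
\rd a=(\alpha a+\alpha'a^{\#})\rd t+b\,\rd\cY+b'\rd\cY^{\#},\nonumber\\
\label{alpha}
\alpha=-iR_1-\tfrac12(bb^*-b'b'^*),\qquad \alpha'=-2iR_2+\tfrac12(bb'^\rT-b'b^\rT).
\end{gather}
We put $\breve\alpha:=\left[\begin{smallmatrix}\alpha&\alpha'\\ \overline{\alpha'}&\overline\alpha\end{smallmatrix}\right]$, and use the same notation for other such pairs. The observer is \emph{stable} if $\breve\alpha$ is Hurwitz. It is \emph{passive} if $R_2=0$ and $b'=0$, in which case $\sA=a^\dagger\alpha a$.

\section{COHERENT QUANTUM FILTERING OVER A LOSSY LINK}\label{sec:CQF}

For given real matrices $F$ and $G$, the cost is
\begin{equation}\label{cost}
\cZ:=\limsup_{T\to\infty}\frac1T\int_0^T\bE Z(t)\,\rd t,\qquad Z:=(FX-G\xi)^\rT(FX-G\xi).
\end{equation}
This agrees with the cost in \cite{V} whenever the limit used there exists. All our estimates also hold for the lower limit and for every admissible initial state, so no ergodicity assumption on nonlinear observers is needed.

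\emph{Throughout the paper, $G$ has full column rank.} By Williamson's theorem, we can choose the observer coordinates so that $a_j=\frac12(\xi_j+i\xi_{d+j})$ and $G^\rT G=\frac14I_2\otimes\mathrm{diag}(g_j)$, with all $g_j>0$. Then
\begin{equation}\label{EZ}
\bE Z=\cZ_\circ+\sum_jg_j\bE(a_j^\dagger a_j)-2\Re\bE(x^\dagger a),
\end{equation}
where
\[
\cZ_\circ:=\Tr(FPF^\rT)+\tfrac12\sum_jg_j,\qquad x:=DX,\qquad D:=2\begin{bmatrix}I_d&iI_d\end{bmatrix}G^\rT F .
\]
At $\delta=0$, the last term of (\ref{EZ}) vanishes, and every observer has $\cZ\ge\cZ_\circ$. The information carried by the link is described by the $(d\times r)$-matrix
\begin{equation}\label{k}
k(t):=\big(\bE(\ell_l(0)^\dagger x_j(t))\big)_{j,l}=D\re^{tA}\kappa,\qquad \kappa:=(P-i\Theta)\Lambda^* .
\end{equation}
Clearly, $\deg k\le n$. For $j\ge0$, let
\[
\gamma_j:=\sup\{\|k_\cS\|_*:\ \cS\text{ invariant},\ \dim\cS\le j\}.
\]
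The first lemma collects standard facts of realization theory.

\begin{lem}\label{lem:real}
(a) If the rows of $f$ form a basis of an invariant subspace, then $f(t)=\re^{t\alpha}\beta$ with $\alpha$ Hurwitz. If the basis is orthonormal, then $\alpha+\alpha^*+\beta\beta^*=0$.

(b) The degree is lower semicontinuous under weak convergence in $L^2$.

(c) The supremum $\gamma_j$ is attained, and
\begin{equation}\label{gamma}
\gamma_j=\max\Big\{\Re\bra k,h\ket:\ \deg h\le j,\ \int hh^*\preccurlyeq I_d\Big\}.
\end{equation}
If $\dim\cS\ge d$, then $\|k_\cS\|_*=\bra k,h\ket$ for some $h$ with orthonormal rows in $\cS$.

(d) The sequence $\gamma_j$ increases strictly up to $j=\deg k$, and equals $\|k\|_*$ from then on.
\end{lem}

\begin{proof}
The shifts act on the basis as a continuous matrix semigroup $\re^{t\alpha}$ which tends to zero. Integrating the derivative of $ff^*$ completes (a). The inequality $\deg f\ge j$ means that some $j$ shifted rows have a nonsingular matrix of inner products with some $j$ test functions. This is a weakly open condition, which gives (b).

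By the singular value decomposition, $\|k_\cS\|_*$ is the maximum of $\Re\bra k,h\ket$ over $h$ with rows in $\cS$ and $\int hh^*\preccurlyeq I_d$. The maximizer can be taken with orthonormal rows if $\dim\cS\ge d$. The set in (\ref{gamma}) is weakly compact by (b), and (c) follows.

Adjoining an exponential row $\re^{-st}w$, with $\Re s>0$, preserves invariance, and such rows span a dense subspace. If $k\ne k_\cS$, one of them is not orthogonal to $k-k_\cS$. Adjoining it increases $\int k_\cS k_\cS^*$ by a nonzero positive semi-definite matrix, and so increases $\|k_\cS\|_*$ strictly. This proves (d).
\end{proof}

\begin{lem}\label{lem:gen}
Fix $\Theta$, $G$ and all dimensions. Then $\deg k=n$ for all $(R,\Lambda_0,F)$ with Hurwitz $A$ outside a proper real algebraic set.
\end{lem}

\begin{proof}
The Hankel matrix $(DA^{j+l}\kappa)_{0\le j,l<n}$ is rational in the real parameters, so one example of rank $n$ suffices. Let $p_j$ be annihilation operators of the plant modes. Take the Hamiltonian $\sum_j\omega_jp_j^\dagger p_j$ with distinct $\omega_j>0$, and let $\ell_1=\eta\sum_j(2p_j+p_j^\dagger)$ be the only nonzero coupling. As $\eta\to0$, the eigenvalues of $A$ are $\pm i\omega_j-\frac32\eta^2+O(\eta^4)$. Solving (\ref{plant}) in an eigenbasis of $A$ shows that the covariance tends to that of independent thermal modes with occupation $\frac13$. Hence
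\[
\bE(\ell_1^\dagger p_j)/\eta\to\tfrac23,\qquad \bE(\ell_1^\dagger p_j^\dagger)/\eta\to\tfrac43 .
\]
For small $\eta>0$, the first column of $\kappa$ therefore has a nonzero component along every eigenvector of $A$. The spectrum is simple, so $(A,\kappa)$ is controllable. As $F$ varies, $D$ ranges over $\mC^{d\times n}$, and we can choose it so that $(D,A)$ is observable.
\end{proof}

\section{HIGHER-ORDER PERTURBATION ANALYSIS}\label{sec:var}

Let $\cX$ consist of $X$ and $\xi$. Denote by $\sS^m$ the Fr\'echet space of operators whose Weyl symbols $f(\zeta)$, $\zeta\in\mR^{n+\nu}$, are $O((1+|\zeta|)^m)$ together with each of their derivatives. Multiplication $\sS^m\times\sS^{m'}\to\sS^{m+m'}$ is continuous, and $\sS^0$ consists of bounded operators \cite[Chapter 4]{Zw}. Consequently, for $\cN:=1+\cX^\rT S\cX$ with $S\succ0$, the elements of $\sS^{2m}$ are bounded as forms by multiples of $\cN^m$. The commutator of an element of $\sS^0$ with a polynomial of degree $m$ lies in $\sS^{m-1}$, since its Moyal expansion is finite.

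We perturb a stable linear observer $\theta$ by
\begin{equation}\label{pert}
\Gamma\mapsto\Gamma+\eps K,\qquad c_l\mapsto c_l+\eps M_l\quad(l\le r),
\end{equation}
where $K=K^\dagger$ and $M_l$ are observer operators in $\sS^0$. As in \cite{V}, the auxiliary couplings are not perturbed. Finite sums of the Weyl variations of \cite{V} are precisely the pairs $(K,M)$ formed from finite linear combinations of the operators $\re^{iu^\rT\xi}$. Finite matrices are also allowed in (\ref{pert}), because their symbols are Schwartz functions of the observer coordinates. The generator becomes $\bG_\eps=\bG+\eps\bG_1+\eps^2\bG_2$.

The dynamics is well posed for every $\eps$ by the following result \cite[Theorems 2.3, 2.5, 4.1]{FM}. Let $\mathcal C\succcurlyeq I$ be self-adjoint, and let a generator $\bG_\eps$ have Hamiltonian $H$ and couplings $L_l$. Suppose that $iH+\frac12L^\dagger L$ and $\mathcal C^{1/2}L_l$ are $\mathcal C$-bounded, and that $\bG_\eps(\mathcal C^2)\preccurlyeq C\mathcal C^2$ on a core of $\mathcal C^2$. Then the evolution conserves probability and keeps $\bE\,\mathcal C^2$ locally bounded. Moreover,
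\begin{equation}\label{Ehr}
(\bE\sigma)^{\centerdot}=\bE\,\bG_\eps(\sigma)
\end{equation}
holds in integral form whenever $\sigma$ and $\sigma^\dagger$ are $\mathcal C^{1/2}$-bounded. In our case, $\bG_\eps(\cN^m)\in\sS^{2m}$ for all $m$. We can therefore take for $\mathcal C$ any positive integer power of $\cN$, and (\ref{Ehr}) holds on every $\sS^m$.

Let $\bE_*$ be the expectation in the invariant Gaussian state of the unperturbed cascade, and put
\[
\cR f:=\int(\re^{t\bG}f-\bE_*f)\,\rd t .
\]

\begin{lem}\label{lem:exp}
There are smooth functions $\cZ_j(\theta,\delta)$ of stable $\theta$ and $|\delta|<1$ such that, for every $J$, the cost of the observer (\ref{pert}) satisfies
\begin{equation}\label{exp}
\cZ=\sum_{j=0}^J\eps^j\cZ_j(\theta,\delta)+O(|\eps|^{J+1}),\qquad\eps\to0,
\end{equation}
locally uniformly in $(\theta,\delta)$. In particular,
\[
\cZ_1=\bE_*\bG_1\cR Z,\qquad \cZ_2=\bE_*(\bG_2+\bG_1\cR\bG_1)\cR Z .
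\]
At fixed $(\theta,\delta)$, if the quadratic form $\cZ_2$ is positive (negative) on a pair $(K,M)$ of finite matrices, then it is positive (negative) on some finite sum of Weyl variations.
\end{lem}

\begin{proof}
Let $\cA$ and $\cB$ be the real drift and dispersion matrices of the unperturbed cascade, so that $\cA$ is Hurwitz. On symbols, $\re^{t\bG}$ acts by Mehler's formula. That is, with a classical Wiener process $w$ and $\eta_t:=\int_0^t\re^{s\cA}\cB\,\rd w(s)$,
\[
(\re^{t\bG}f)(\zeta)=\mathbb E f(\re^{t\cA}\zeta+\eta_t),\qquad \bE_*f=\mathbb Ef(\eta_\infty).
\]
The vector $\re^{t\cA}\zeta+\eta_t-\eta_\infty$ and its parameter derivatives are $O((1+|\zeta|)\re^{-t/C})$ in every $L^p$, $p<\infty$. Hence $\cR:\sS^m\to\sS^{m+1}$ is continuous and $\bG\cR f=\bE_*f-f$. The same estimate shows that $\cR$ preserves the class of smooth families of symbols for which each parameter derivative is locally bounded in some $\sS^m$. So do $\bG_1$ and $\bG_2$.

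Define recursively
\[
f_0:=Z,\quad \sigma_{-1}:=0,\quad \sigma_j:=\cR f_j,\quad f_{j+1}:=\bG_1\sigma_j+\bG_2\sigma_{j-1},\quad \cZ_j:=\bE_*f_j .
\]
The functions $\cZ_j$ are smooth, and
\begin{equation}\label{corr}
Z+\bG_\eps\sum_{j=0}^J\eps^j\sigma_j=\sum_{j=0}^J\eps^j\cZ_j+\eps^{J+1}(f_{J+1}+\eps\bG_2\sigma_J).
\end{equation}
Choose the matrix $S$ in $\cN$ so that $\cA^\rT S+S\cA=-I$. For $m=2j+1$, the operator $\bG(\cN^m)$ equals $-m\cN^j\cX^\rT\cX\cN^j$ plus a polynomial of degree less than $2m$. Also, $\bG_1(\cN^m)$ and $\bG_2(\cN^m)$ lie in $\sS^{2m}$. Thus $\bG_\eps(\cN^m)\preccurlyeq C-\cN^m/C$ for small $\eps$. By (\ref{Ehr}), $\bE\cN^m$ is bounded uniformly in time and in small $\eps$, and locally uniformly in $(\theta,\delta)$. Taking $m$ large and averaging the expectation of (\ref{corr}) over time gives (\ref{exp}).

Finally, $\cZ_2$ is continuous in $(K,M)$ for the topology of $\sS^1$. A finite matrix has the form $\int_{\mR^\nu}\varphi(u)\re^{iu^\rT\xi}\rd u$ with a Schwartz function $\varphi$. The map $u\mapsto\re^{iu^\rT\xi}$ is continuous into $\sS^1$, with polynomially growing seminorms. The integral is therefore a limit in $\sS^1$ of finite Riemann sums, of which we take the self-adjoint parts in the case of $K$.
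\end{proof}

Up to an additive constant, $\cR Z$ is the quadratic form given by the observability Gramian, and $\bG_1$ is the superoperator $\chi$ of \cite{V}. Hence $\cZ_1$ is the first variation in \cite[Lemma 1]{V}. By \cite[Theorem 2]{V}, it vanishes on all Weyl variations if $\theta$ is stationary among linear observers. We call such a $\theta$ a \emph{strict Weyl saddle} if $\cZ_2$ takes both signs on finite sums of Weyl variations. By (\ref{exp}), one such sum then lowers the cost for all sufficiently small $\eps\ne0$.

\section{OBSERVERS WITH A DARK VACUUM}\label{sec:dark}

Suppose an observer is obtained from a stable passive one by adding finite matrices to $\Gamma,c_1,\dots,c_r$. We call it \emph{dark} if the following conditions hold:
\begin{itemize}
\item[(D1)] $\Gamma e_0=0$, and $c_le_0=0$ for all $l$;
\item[(D2)] for some $m\ge1$, the spectral subspace $\fK:=\{1\le N\le m\}$ reduces $\sA$ and contains all $c_l^\dagger e_0$;
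\item[(D3)] some $V$, equal to $a^\dagger Sa$ plus a finite matrix, satisfies $N/C\preccurlyeq V\preccurlyeq CN$ and $\cL(V)\preccurlyeq-N$.
\end{itemize}
By (D3) and (\ref{cL}), the restriction $\sA|_\fK$ is Hurwitz. The \emph{response} of a dark observer is the matrix function $h$ with entries
\begin{equation}\label{resp}
h_{jl}(t):=-\bra a_j^\dagger e_0,\re^{t\sA}c_l^\dagger e_0\ket,\qquad j\le d,\ l\le r .
\end{equation}

\begin{lem}\label{lem:dark}
A dark observer has cost
\[
\cZ=\cZ_\circ-2\delta\Re\bra k,h\ket+O(\delta^{3/2}),\qquad 0\le\delta<1 .
\]
The remainder is uniform over families with a common passive part, common $V$ and $\fK$, and bounded finite matrices of a fixed size.
\end{lem}

\begin{proof}
The operator $[c_l^\dagger,V]$ is linear in $a^{\#}$ up to a finite matrix. Its range is orthogonal to $e_0$, since $Ve_0=c_le_0=0$. It therefore equals $N^{1/2}$ times a bounded operator. By (\ref{gen}), (\ref{Ehr}) and the Cauchy--Schwarz inequality,
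\[
(\bE V)^{\centerdot}\le-\bE N+C\delta\sqrt{\bE N}\le-\tfrac12\bE N+C\delta^2 .
\]
Together with (D3), this gives
\begin{equation}\label{Nsmall}
\limsup_{t\to\infty}\bE\Pi_+\le\limsup_{t\to\infty}\bE N\le C\delta^2 .
\end{equation}
The remainders below refer to upper limits as $t\to\infty$. Since the plant state is stationary,
\begin{equation}\label{Hold}
\bE(X_j^2\Pi_+)\le\big(\bE X_j^4\,\bE\Pi_+\big)^{1/2}=O(\delta).
\end{equation}

Choose an orthonormal basis $(v_j)$ of $\fK$ with $v_j=a_j^\dagger e_0$ for $j\le d$. Let $\alpha$ be the matrix of $\sA|_\fK$, and put $\beta_{jl}:=-\bra v_j,c_l^\dagger e_0\ket$ for $l\le r$. By (D1) and (D2), the operators $s_j:=|e_0\ket\bra v_j|$ satisfy
\[
\cL(s_j)=(\alpha s)_j+\Pi_+O_j\Pi_+,\qquad [s_j,c_l]=O'_{jl}\Pi_+,\qquad [c_l^\dagger,s_j]=\beta_{jl}I+O''_{jl}\Pi_+,
\]
with bounded operators $O_j$, $O'_{jl}$, $O''_{jl}$. Now $\bE(X\ell^\rT)=\overline\kappa$, and $\bE(X\Pi_+O_j\Pi_+)=O(\delta^{3/2})$ by (\ref{Nsmall}) and (\ref{Hold}). Therefore $\Xi:=\bE(Xs^\rT)$ satisfies
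\[
\dot\Xi=A\Xi+\Xi\alpha^\rT+\delta\overline\kappa\beta^\rT+O(\delta^{3/2}).
\]
Both $A$ and $\alpha$ are Hurwitz, so
\[
\Xi=\delta\int\re^{tA}\overline\kappa\,(\re^{t\alpha}\beta)^\rT\rd t+O(\delta^{3/2}).
\]
For $j\le d$, we have $a_j=s_j+\Pi_+a_j$, and $\bE(x_j^\dagger\Pi_+a_j)=O(\delta^{3/2})$ by the same two bounds. Hence $\bE(x^\dagger a)=\delta\bra k,h\ket+O(\delta^{3/2})$. Substituting this and (\ref{Nsmall}) into (\ref{EZ}) proves the lemma.
\end{proof}

Let $\mathfrak M_t$ be the von Neumann algebra generated by the transmitted field on $[0,t]$ and an independent auxiliary system. An observer is \emph{causal} if its variables $\xi(t)$ satisfy the commutation relations, have finite second moments and are affiliated with $\mathfrak M_t$. Observers in a cascade are causal, because the unitary evolution of the cascade is the product of those of the observer and the plant. Let $\cZ_{\rm all}(\delta)$ be the infimum of the cost over causal observers.

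\begin{theorem}\label{th:all}
Under the assumptions of Sections~\ref{sec:sys} and~\ref{sec:CQF},
\[
-C\delta^2\le\cZ_{\rm all}(\delta)-\cZ_\circ+2\delta\|k\|_*\le C\delta^{3/2}.
\]
The upper bound is achieved by a $d$-mode dark observer which does not depend on $\delta$ and uses no auxiliary noise.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $t$, represent the state by a vector $\psi$, and put $\bar n:=\bE N(t)$. For a row function $f$, let $Y(f):=\int_0^tf(t-\tau)\rd Y(\tau)$. The covariance function of $\ell$ is integrable, so (\ref{Y}) and the field commutation relations give
\begin{equation}\label{Yf}
\|Y(f)\psi\|\le C\delta\|f\|,\qquad \|Y(f)^\dagger\psi\|^2\le(1+C\delta^2)\|f\|^2 .
\end{equation}
Let $k_j$ and $k_j'$ be the rows of $k$ and of $k'(\tau):=\overline D\re^{\tau A}\kappa$. Since $X(t)$ commutes with the past output,
\begin{equation}\label{xY}
\bE(x_j^\dagger Y(f))=\delta\int_0^tfk_j^*,\qquad \bE(x_j^\dagger Y(f)^\dagger)=\delta\int_0^tk_j'f^* .
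\end{equation}
Thus $\bE(x_j^\dagger y)=\delta[y,T_j]$ for every linear output observable $y$, where $T_j:=Y(k_j)^\dagger-Y(k_j')$. Gaussian integration by parts yields
\[
\bra x_j\psi,\sigma\psi\ket=\delta\bra\sigma^\dagger\psi,T_j\psi\ket-\delta\bra T_j^\dagger\psi,\sigma\psi\ket
\]
when $\sigma$ is the product of $\re^{iy}$ and a bounded auxiliary operator. The identity extends to $\mathfrak M_t$ by weak density, to the entries of $\xi(t)$ by spectral truncation, and to $\sigma=a_j$ by linearity. Using (\ref{Yf}), we obtain
\[
\bE(x^\dagger a)=\delta\sum_j\bra a_j^\dagger\psi,Y(k_j)^\dagger\psi\ket+O(\delta\sqrt{\bar n}+\delta^2).
\]
The sum is unchanged if $a$ and $k$ are multiplied by the same unitary matrix. We may thus assume that the rows of $k$ are orthogonal, and the modulus of the sum is then at most $\sqrt{(1+\bar n)(1+C\delta^2)}\,\|k\|_*$. By (\ref{EZ}),
\[
\bE Z(t)\ge\cZ_\circ-2\delta\|k\|_*+\bar n\min_jg_j-C\delta\sqrt{\bar n}-C\delta^2 .
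\]
Minimizing over $\bar n$ gives the lower bound.

\emph{Upper bound.} Choose $m\ge1$ so that $\dim\fK\ge\deg k$. By adjoining exponentials, we find an invariant subspace of dimension $\dim\fK$ which contains the rows of $k$. By Lemma~\ref{lem:real}, it has an orthonormal basis $\re^{t\alpha}\beta$ whose first $d$ rows form a function $h$ with $\bra k,h\ket=\|k\|_*$. Using the basis $(v_j)$ from the previous proof, regard $\alpha$ as an operator on $\fK$ and the columns $\beta_l$ as vectors in $\fK$.

Take any stable passive observer $(\Gamma^\circ,c^\circ)$ with zero auxiliary couplings; one exists by Lemma~\ref{lem:real}(a) and (\ref{alpha}). With $\Pi_>$ the projection onto $\{N>m\}$, put
\[
\Gamma:=\Gamma^\circ\Pi_>+\tfrac i2(\alpha-\alpha^*),\qquad c_l:=c_l^\circ\Pi_>-|e_0\ket\bra\beta_l|\quad(l\le r).
\]
The two terms of $c_l$ have orthogonal ranges. Hence $\sA=\alpha+\sA^\circ\Pi_>$, conditions (D1) and (D2) hold, and the response is $h$.

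Lyapunov equations provide $V^\circ=a^\dagger Sa$, with $S\succ0$ and $\cL^\circ(V^\circ)=-N$, and an operator $S_1\succ0$ on $\fK$ with $\alpha^*S_1+S_1\alpha=-mI_\fK$. Let $V:=S_1+(V^\circ+\|S_1\|)\Pi_>$. Since $Ve_0=0$ and $V\preccurlyeq V^\circ+\|S_1\|$,
\[
\cL(V)\preccurlyeq-mI_\fK+\Pi_>\cL^\circ(V^\circ+\|S_1\|)\Pi_>\preccurlyeq-N .
\]
Thus (D3) holds, and Lemma~\ref{lem:dark} applies.
\end{proof}

\section{OPTIMAL LINEAR OBSERVERS}\label{sec:lin}

Let $\cZ_{\rm lin}(\delta)$ be the infimum of the cost over all stable linear observers, passive or not. For $\mu=0$, this is the linear problem of \cite{V} with $\Psi=0$. For $\mu>0$, the linear coupling $\Psi$ is optimized as well.

\begin{theorem}\label{th:lin}
Under the assumptions of Sections~\ref{sec:sys} and~\ref{sec:CQF}, as $\delta\downarrow0$,
\[
-o(\delta)\le\cZ_{\rm lin}(\delta)-\cZ_\circ+2\delta\gamma_d\le C\delta^2 .
\]
If $\deg k>d$, the infimum is attained for all small $\delta>0$. In this case, every sequence of minimizers with $\delta\to0$ has a subsequence which converges to a stable passive observer and satisfies
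\begin{equation}\label{dist}
|R_2|^2+|b'|^2=o(\delta).
\end{equation}
\end{theorem}

\begin{proof}
\emph{The optimal value.} Let $[H\ H']$ be the first block row of $\re^{t\breve\alpha}\breve b$, and let $h$, $h'$ consist of the first $r$ columns of $H$, $H'$. In the steady state, $a$ is the convolution of $H$ with $\rd\cY$ plus that of $H'$ with $\rd\cY^{\#}$. Let $n_0$ be the steady-state value of $\bE N$ at $\delta=0$. Then
\begin{equation}\label{n0}
n_0=\|H'\|^2,\qquad \int hh^*\preccurlyeq\int HH^*\preccurlyeq(1+n_0)I_d .
\end{equation}
By (\ref{Y}) and (\ref{xY}), the steady state at transmissivity $\delta$ satisfies
\[
\big|\sqrt{\bE N}-\sqrt{n_0}\big|\le C\delta\sqrt{1+n_0},\qquad \big|\bE(x^\dagger a)-\delta\bra k,h\ket\big|\le C\delta\sqrt{n_0},
\]
with $C$ independent of the observer. A passive observer has $n_0=0$, and so costs $\cZ_\circ-2\delta\Re\bra k,h\ket+O(\delta^2)$. By Lemma~\ref{lem:real}, $\gamma_d=\bra k,h\ket$ for an orthonormal basis $h=\re^{t\alpha}\beta$ of some $d$-dimensional invariant subspace. This $h$ is realized by the passive observer with $R_1=\frac i2(\alpha-\alpha^*)$ and $b=[\beta\ 0]$. The upper bound follows.

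For small $\delta$, the same estimates show that every stable linear observer satisfies
\begin{equation}\label{coerc}
\cZ\ge\cZ_\circ+n_0/C-2\delta\Re\bra k,h\ket-C\delta^2 .
\end{equation}
Consider any sequence of stable linear observers with $\delta\to0$ and
\begin{equation}\label{near}
\cZ\le\cZ_\circ-2\delta\gamma_d+o(\delta).
\end{equation}
By (\ref{n0}) and (\ref{coerc}), $n_0=O(\delta)$. Hence $h'\to0$, and a subsequence of $h$ converges weakly to some $h_\infty$ with $\int h_\infty h_\infty^*\preccurlyeq I_d$. The functions $\breve h$ have degree at most $2d$ and converge weakly to $\mathrm{diag}(h_\infty,\overline{h_\infty})$, whose degree is $2\deg h_\infty$. Thus $\deg h_\infty\le d$ and $\Re\bra k,h_\infty\ket\le\gamma_d$. Comparing (\ref{coerc}) with (\ref{near}), we find
\begin{equation}\label{limit}
\Re\bra k,h_\infty\ket=\gamma_d,\qquad n_0=o(\delta),
\end{equation}
and equality holds in (\ref{near}) along the subsequence. This proves the lower bound.

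\emph{Compactness.} Let $\deg k>d$. Then $\gamma_{d-1}<\gamma_d$, so (\ref{limit}) forces $\deg h_\infty=d$. Stack $2d$ independent shifted rows of $\mathrm{diag}(h_\infty,\overline{h_\infty})$ into a function $f_\infty$. By Lemma~\ref{lem:real}(a), $\dot f_\infty=\alpha_\infty f_\infty$ with $\alpha_\infty$ Hurwitz. The same selection from $\breve h$ gives functions $f$ which converge weakly to $f_\infty$. Eventually their rows are independent, and then $\dot f=\alpha_ff$ with $\alpha_f$ similar to $\breve\alpha$. Choose a matrix function $\varphi\in C_c^\infty(0,\infty)$ for which $\int f_\infty\varphi$ is invertible. Then
\[
\alpha_f=-\Big(\int f\dot\varphi\Big)\Big(\int f\varphi\Big)^{-1}\to\alpha_\infty .
\]
Hence the eigenvalues of $\breve\alpha$ converge to points of the open left half-plane.

Let $\Sigma$ be twice the symmetrized steady-state covariance of $(a,a^{\#})$ at $\delta=0$. Since $|\bE(a_ja_l)|\le\sqrt{n_0(1+n_0)}$ in this state,
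\begin{equation}\label{Lyap}
\breve\alpha\Sigma+\Sigma\breve\alpha^*+\breve b\breve b^*=0,\qquad \Sigma=I+O(\sqrt{n_0}).
\end{equation}
For $Q:=\Sigma^{-1/2}\breve\alpha\Sigma^{1/2}$, the matrix $Q+Q^*=-\Sigma^{-1/2}\breve b\breve b^*\Sigma^{-1/2}$ has bounded trace, so $\breve b$ is bounded. The identity $|Q|^2=\frac12|Q+Q^*|^2-\Re\Tr Q^2$ then bounds $\breve\alpha$. By (\ref{alpha}), a subsequence of $\theta$ converges, and its limit is stable.

Each entry of $H'$ solves the scalar differential equation given by the characteristic polynomial of $\breve\alpha$. Its coefficients are bounded, so $|b'|=|H'(0)|\le C\|H'\|=C\sqrt{n_0}$. The off-diagonal block of (\ref{Lyap}) now gives $-4iR_2=\alpha'+\alpha'^\rT=O(\sqrt{n_0})$. With (\ref{limit}), this proves (\ref{dist}) and the passivity of the limit, for any sequence satisfying (\ref{near}).

Finally, suppose the infimum is not attained along some sequence $\delta\to0$. The cost is continuous on the open set of stable parameters. We can then choose observers within $\delta^2$ of the infimum which leave every compact subset of this set. They satisfy (\ref{near}), contrary to what has just been proved.
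\end{proof}

\section{COMPARISON OF THE TWO OPTIMA}\label{sec:ratio}

For $k\ne0$, Theorems~\ref{th:all} and~\ref{th:lin} give
\[
\varrho:=\lim_{\delta\downarrow0}\frac{\cZ_\circ-\cZ_{\rm all}(\delta)}{\cZ_\circ-\cZ_{\rm lin}(\delta)}=\frac{\|k\|_*}{\gamma_d}.
\]
By Lemma~\ref{lem:real}(d), $\varrho>1$ exactly when $\deg k>d$. To bound $\varrho$, we first estimate how much of a function can be captured by one pole.

\begin{lem}\label{lem:pole}
If a matrix function $f\in L^2(\mR_+)$ has degree at most $m$, then
\[
\|f\|\le\pi\sqrt m\,\Omega,\qquad \Omega:=\sup_{\Re s>0,\ |w|=1}\sqrt{2\Re s}\,|\hat f(s)w| .
\]
\end{lem}

\begin{proof}
The integral operator with kernel $(t\tau)^{-1/4}f(t+\tau)$ has rank at most $m$ and Hilbert--Schmidt norm $\sqrt\pi\|f\|$. Write this kernel as $\sum_j\lambda_ju_j(t)v_j(\tau)$, with columns $u_j$ and rows $v_j$ of unit norm, $\lambda_j\ge0$ and $\sum_j\lambda_j\le\sqrt{\pi m}\|f\|$. Let $\tilde u_j$ and $\tilde v_j$ be the Laplace transforms of $t^{1/4}u_j$ and $t^{1/4}v_j$. Then $-\partial_s\hat f=\sum_j\lambda_j\tilde u_j\tilde v_j$. For area integrals over the right half-plane, Plancherel's theorem gives
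\[
\iint\frac{|\tilde u_j|^2}{\sqrt{\Re s}}=\iint\frac{|\tilde v_j|^2}{\sqrt{\Re s}}=\sqrt2\,\pi^{3/2},\qquad -\iint\Tr(\hat f^*\partial_s\hat f)=\pi\|f\|^2 .
\]
By the Cauchy--Schwarz inequality, $\pi\|f\|^2\le\Omega\pi^{3/2}\sum_j\lambda_j\le\Omega\pi^2\sqrt m\|f\|$.
\end{proof}

\begin{theorem}\label{th:ratio}
Let $n\ge d$. Let $\varrho_{n,d}$ be the supremum of $\varrho$ over stable plants of order $n$ with any number of channels, and over $F$ and full column rank $G$, subject to $k\ne0$. Then
\[
\sqrt{\lfloor n/d\rfloor}\le\varrho_{n,d}\le9\sqrt{n/d},\qquad \varrho_{2,1}=2 .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put $\Delta:=\gamma_d/d$. Choose $j<d$ with $\gamma_{j+1}-\gamma_j\le\Delta$, and a subspace $\cS$ attaining $\gamma_j$. Let
\[
\Sigma_0:=\int kk^*,\qquad\Sigma:=\int k_\cS k_\cS^*,\qquad T:=\Sigma^{1/2}+\Delta I_d,\qquad f:=k-k_\cS .
\]
Adjoining the unit row $\sqrt{2\Re s}\,\re^{-\bar st}w^*$ to $\cS$ increases $\Sigma$ by at least $yy^*$, where $y:=\sqrt{2\Re s}\,\hat f(s)w$. For $0<u\le1$, the matrix $(\Sigma+uyy^*)^{1/2}-\Sigma^{1/2}$ is therefore positive semi-definite with trace at most $\Delta$. In particular, $(\Sigma+uyy^*)^{1/2}\preccurlyeq T$. Differentiating the trace in $u$, with inverses taken on the range, gives
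\[
\Delta\ge\frac12\int_0^1y^*(\Sigma+uyy^*)^{-1/2}y\,\rd u\ge\frac12y^*T^{-1}y .
\]
Lemma~\ref{lem:pole}, applied to $T^{-1/2}f$, yields $\Tr(T^{-1}(\Sigma_0-\Sigma))\le2\pi^2(n+d)\Delta$. Also, $\Tr(T^{-1}\Sigma)\le\gamma_d$ and $\Tr T\le2\gamma_d$. Hence
\[
\|k\|_*^2\le\Tr T\;\Tr(T^{-1}\Sigma_0)\le\big(2+4\pi^2(1+n/d)\big)\gamma_d^2\le81(n/d)\gamma_d^2 .
\]

\emph{Lower bound.} Up to a positive factor, any function $D\re^{tA}\kappa$ with a real Hurwitz $A$ of order $n$ is the kernel of a plant. Indeed, (\ref{plant}) determines $R$ and $\Im\Upsilon$ from $A$, and we choose $\Re\Upsilon$ so that $\Upsilon\succ0$. Then $P-i\Theta\succ0$. Take for $\Lambda$ a small multiple of $\kappa^*(P-i\Theta)^{-1}$, and complete it to $\Lambda_0$ by the rows of $(\Upsilon-\Lambda^*\Lambda)^{1/2}$. The matrix $D$ is obtained by a choice of $F$.

Put $z:=\frac{s-1}{s+1}$, and let $\varphi_j$ be the orthonormal Laguerre functions, with $\hat\varphi_j=\frac{\sqrt2}{s+1}z^j$. For $m:=\lfloor n/d\rfloor$, the function $k=\varphi_{m-1}I_d$ has a real Hurwitz realization of order $n$, and $\|k\|_*=d$. If $\cS$ is invariant, multiplication by $z$ is an isometry which preserves $\cS^\perp$. So $\|(\varphi_jI_d)_\cS\|$ is nonincreasing in $j$, and
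\[
m\|k_\cS\|^2\le\sum_{j<m}\|(\varphi_jI_d)_\cS\|^2\le\dim\cS .
\]
Since $\|k_\cS\|_*\le\sqrt d\,\|k_\cS\|$, we get $\gamma_d\le d/\sqrt m$.

\emph{One-mode systems.} Let $n=2$ and $d=1$. Rescaling time does not change $\varrho$, so we may assume that $\det(sI-A)=s^2+2\zeta s+1$ with $\zeta>0$. With $q:=\frac{\zeta-1}{\zeta+1}\in(-1,1)$, there are rows $u$, $v$ such that
\[
\hat k=\frac{\sqrt2}{s+1}\,\frac{u+vz}{1-qz^2},\qquad \|k\|_*^2=\frac{|u|^2+|v|^2}{1-q^2},\qquad \gamma_1^2=\max_{|z|<1}\frac{(1-|z|^2)|u+vz|^2}{|1-qz^2|^2}.
\]
Average the last quotient over two points $\pm z$ with $|z|^2=1/(2-|q|)$ and $qz^2\ge0$. This gives
\[
\gamma_1^2\ge\frac{(1-|z|^2)|z|^2(|u|^2+|v|^2)}{(1-|q||z|^2)^2}=\frac{1+|q|}4\|k\|_*^2 .
\]
Thus $\varrho\le2$, with equality for $k=\varphi_1$.
\end{proof}

\section{SECOND WEYL VARIATIONS OF OBSERVERS}\label{sec:Weyl}

The gap between the two optima does not decide whether the linear optimum is a local minimum, since the observer in Theorem~\ref{th:all} is not a small perturbation of it. The next lemma supplies the local directions. They involve only the vacuum, the one-photon states and a single higher number state.

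\begin{lem}\label{lem:dir}
Suppose $\deg k>d$, and let $\theta_0$ be any stable passive observer. For either prescribed sign, there are finite matrices $(K,M)$ with the following properties.

(a) For every stable passive $\theta$, the observers (\ref{pert}) with small $\eps$ are dark, with common $V$ and $\fK$.

(b) For $\theta=\theta_0$, their responses $h_\eps$ satisfy
\[
\Re\bra k,h_\eps\ket=\phi_0+\phi_2\eps^2+O(\eps^4),
\]
where $\phi_2$ is nonzero and has the prescribed sign.
\end{lem}

\begin{proof}
Let $\alpha$ be the drift matrix of $\theta_0$, and let $\beta$ consist of the first $r$ columns of its matrix $b$. Identify $y\in\mC^d$ with the one-photon vector $(a^\dagger y)e_0$. On such vectors $\sA$ acts as $\alpha$, and $-c_l^\dagger e_0=\beta_l$. Take a unit eigenvector $w$ of $\alpha$, with eigenvalue $\lambda$. For $m\ge2$, the unit vector $v:=(a^\dagger w)^me_0/\sqrt{m!}$ satisfies $\sA v=m\lambda v$. Given a column $y\in\mC^d$ and a row $z\in\mC^{1\times r}$, put
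\begin{equation}\label{KM}
K:=i\big(|y'\ket\bra v|-|v\ket\bra y'|\big),\qquad M_l:=-\overline{z_l}\,|e_0\ket\bra v|,\qquad y':=y+\tfrac12\beta z^* .
\end{equation}

For any stable passive $\theta$, the perturbed observer satisfies (D1), and (D2) with this $m$. Choose $V=a^\dagger Sa$ with $\cL(V)=-2N$ at $\eps=0$. The perturbation changes $\cL(V)$ by a self-adjoint finite matrix of norm $O(\eps)$ which annihilates $e_0$. Hence (D3) holds for small $\eps$, which proves (a).

For $\theta=\theta_0$, the subspace $\mC^d\oplus\mC v$ is invariant under the perturbed $\sA$. On it, this operator and the vectors $-c_l^\dagger e_0$, $l\le r$, are represented by
\[
\begin{bmatrix}\alpha&\eps y\\-\eps(y^*+z\beta^*)&m\lambda-\frac12\eps^2|z|^2\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}\beta\\ \eps z\end{bmatrix}.
\]
With $\hat h_0=(sI-\alpha)^{-1}\beta$, formula (\ref{resp}) gives the following expansion in $H^2$:
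\[
\hat h_\eps=\hat h_0+\eps^2\frac{(sI-\alpha)^{-1}y}{s-m\lambda}\Big(z(I_r-\beta^*\hat h_0)-y^*\hat h_0\Big)+O(\eps^4).
\]
Let $k(t)^*=\sC\re^{t\sF}\sB$ be a minimal realization, and define
\[
\sU:=\int\re^{t\sF}\sB\re^{t\alpha}\rd t,\qquad \sW:=\int\re^{t\alpha}\beta\sC\re^{t\sF}\rd t,\qquad \sE:=\sC-\beta^*\sW .
\]
Writing the products of Laplace transforms as convolutions, we obtain
\begin{equation}\label{phi2}
\phi_2=-\Re\big(z\sE(\sF+m\lambda I)^{-1}\sU y\big)+\Re\big(y^*\sW(\sF+m\lambda I)^{-1}\sU y\big).
\end{equation}
This expression is affine in $z$. It therefore takes both signs unless $\sE(\sF+m\lambda I)^{-1}\sU=0$.

Suppose this matrix vanishes for all $m=2,\dots,\deg k+1$. The entries of $\sE\,\mathrm{adj}(\sF+sI)\,\sU$ are polynomials of degree less than $\deg k$, and $\lambda\ne0$, so they vanish identically. Hence $\sE\sF^j\sU=0$ for all $j\ge0$. The matrices $\sU$ and $\sW$ solve
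\[
\sF\sU+\sU\alpha+\sB=0,\qquad \alpha\sW+\sW\sF+\beta\sC=0 .
\]
The first equation gives $\sE\sF^j\sB=0$ for all $j$, so $\sE=0$ by controllability. Thus $\sC=\beta^*\sW$, and the second equation becomes $\sW\sF=-(\alpha+\beta\beta^*)\sW$. It follows that
\[
k(t)^*=\beta^*\re^{-t(\alpha+\beta\beta^*)}\sW\sB .
\]
This realization has order $d$, which contradicts $\deg k>d$. Hence some $m\le n+1$ gives (b).
\end{proof}

\begin{theorem}\label{th:main}
Let the plant be stable, the commutation matrices nonsingular and $G$ of full column rank. Let the linear observers be optimized over all their parameters, with any fixed number $\mu\ge0$ of auxiliary channels.

(a) If $\deg k>d$, there is $\delta_0>0$ such that, for $0<\delta<\delta_0$, optimal linear observers exist and every one of them is a strict Weyl saddle.

(b) If $\deg k\le d$, then $0\le\cZ_{\rm lin}(\delta)-\cZ_{\rm all}(\delta)\le C\delta^2$.

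Outside a proper algebraic set of data $(R,\Lambda_0,F)$, case (a) applies if and only if $\nu<2n$.
\end{theorem}

\begin{proof}
If $\deg k\le d$, then $\gamma_d=\|k\|_*$, and (b) follows from Theorems~\ref{th:all} and~\ref{th:lin}. The last assertion follows from Lemma~\ref{lem:gen}.

Let $\deg k>d$. Minimizers exist for small $\delta$ by Theorem~\ref{th:lin}. They are stationary among linear observers, so their first Weyl variations vanish by \cite[Theorem 2]{V}. If (a) fails, there are $\delta_j\downarrow0$ and minimizers $\theta_j$ at which $\cZ_2$ is semi-definite on finite sums of Weyl variations. By Theorem~\ref{th:lin}, we may assume that $\theta_j$ converges to a stable passive $\theta_0$ and satisfies (\ref{dist}).

Fix a pair $(K,M)$ given by Lemma~\ref{lem:dir} for $\theta_0$. Let $p(\theta,\delta,\eps)$ be the polynomial in (\ref{exp}) with $J=8$. For each stable passive $\theta$, with perturbed responses $h_\eps$, Lemmas~\ref{lem:exp} and~\ref{lem:dark} give
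\begin{equation}\label{match}
p(\theta,\delta,\eps)=\cZ_\circ-2\delta\Re\bra k,h_\eps\ket+O(\delta^{3/2}+|\eps|^9).
\end{equation}
We draw three consequences. First, setting $\delta=0$ shows that $p(\theta,0,\cdot)\equiv\cZ_\circ$. Hence
\begin{equation}\label{c1}
\cZ_2(\theta,0)=0\quad\text{for stable passive }\theta .
\end{equation}
Second, setting $\delta=\eps^6$ in (\ref{match}) gives $\partial_\delta p(\theta,0,\eps)=-2\Re\bra k,h_\eps\ket+O(|\eps|^3)$. Comparing the coefficients of $\eps^2$, we obtain
\begin{equation}\label{c2}
\partial_\delta\cZ_2(\theta_0,0)=-2\phi_2 .
\end{equation}
Third, every observer costs at least $\cZ_\circ$ at $\delta=0$. For stable passive $\theta$ and any direction $\theta'$ in the space of linear observers, this yields
\[
\cZ_\circ-O(|\eps|^9)\le p(\theta\pm\eps^3\theta',0,\eps)=\cZ_\circ\pm\eps^3\,\partial_\theta p(\theta,0,\eps)\theta'+O(\eps^6).
\]
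Thus $\partial_\theta p(\theta,0,\eps)=O(|\eps|^3)$, and
\begin{equation}\label{c3}
\partial_\theta\cZ_2(\theta,0)=0\quad\text{for stable passive }\theta .
\end{equation}

By (\ref{c1}), (\ref{c3}) and smoothness, $\cZ_2(\theta,0)=O(|R_2|^2+|b'|^2)$ near $\theta_0$. So (\ref{dist}) gives $\cZ_2(\theta_j,0)=o(\delta_j)$. Together with (\ref{c2}), this implies
\[
\cZ_2(\theta_j,\delta_j)=-2\phi_2\delta_j+o(\delta_j).
\]
Apply this to two pairs $(K,M)$ with opposite signs of $\phi_2$. For large $j$, the form $\cZ_2$ at $(\theta_j,\delta_j)$ takes both signs on finite matrices. By Lemma~\ref{lem:exp}, it does so on finite sums of Weyl variations, which is a contradiction.
\end{proof}

As an example, let $n=\nu=2$ and $F=G=I_2$, with $[X_1,X_2]=[\xi_1,\xi_2]=2i$. Take a degenerate parametric amplifier with the single coupling $\ell=(X_1+iX_2)/\sqrt2$ and pump parameter $0<\eta<1$. Then $A=\mathrm{diag}(\eta-1,-\eta-1)$ and $P=-A^{-1}$, so (\ref{k}) gives
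\[
k(t)=\sqrt2\,\eta\Big(\frac{\re^{-(1-\eta)t}}{1-\eta}-\frac{\re^{-(1+\eta)t}}{1+\eta}\Big).
\]
This function has degree $2$. Hence, at every nonzero pump strength below threshold, all optimal linear one-mode observers are strict Weyl saddles once the link is sufficiently lossy.

\section{CONCLUSION}\label{sec:conc}

The first-order local sufficiency of linear observers proved in \cite{V} does not extend to second order. Suppose that all observer variables are read out, and that the auxiliary coupling is absent or optimized. At high loss, the best linear observer of any order $\nu<2n$ is then a strict Weyl saddle for generic plants. For $\nu\ge2n$, linear observers are globally optimal to first order in the transmitted amplitude. Below that order, the largest factor by which nonlinearity increases the leading error reduction is of order $\sqrt{n/\nu}$.

These results are asymptotic in the loss, and the threshold $\delta_0$ is obtained by compactness. We have not determined the sign of the second variation at moderate loss, or in case (b) of Theorem~\ref{th:main}.

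\end{document}
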